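# Logarithmic Regret of Bandit Based Two-Stage Beamforming: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Song et al. design the prebeamformer of a massive multi-input multi-output (MIMO) system with a combinatorial multi-armed bandit (CMAB), and state that the expected regret over $T$ slots is $O(\ln T)$. In this paper, a short proof of this bound is given. Each suboptimal slot is charged to one beam whose index is too high or too low. Chebyshev's inequality counts the first kind, an elementary Laplace transform counts the second, and both counts are harmonic sums. No sub-exponential tail bound, auxiliary counter or two-sided confidence interval is needed. As in the original analysis, the benchmark is the best beam set for the final angle ranges, and the range adjustment is assumed to end in bounded time. We also show that this assumption can be dropped when no received power equals the detection threshold. The proof covers every exploration constant allowed in the original statement, provided that each user's mean received power per beam, noise included, is at most $M+1$, where $M$ is the number of antennas. This restriction cannot be removed, since at every higher level there is a single-user example with polynomial regret.**

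***Index Terms*—Massive MIMO, combinatorial multi-armed bandit, upper confidence bound, regret, Chebyshev's inequality.**

## I. INTRODUCTION

Two-stage beamforming (TSB) shortens the downlink training of frequency division duplex massive MIMO by confining transmission to a few beams, which are normally chosen from the channel covariance matrices [2]. Song et al. [1] avoid estimating these matrices by learning the beams with an upper confidence bound (UCB) rule. Their main theorem states that the expected regret is logarithmic in time.

The proof in [1] follows Gai et al. [3]. It attaches a counter to each beam, sums over all vectors of sample sizes, and separates three events, two of which are bounded by a sub-exponential tail inequality. For bounded rewards, Chen et al. [4] and Kveton et al. [5] avoid the nested sums by isolating an event on which all confidence intervals are valid. Theirs is the simplest route we know of. For the chi-square rewards of [1], it still needs a two-sided Bernstein-type inequality with two regimes, of the kind used for light-tailed bandits in [6].

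In this paper, we observe that the troublesome upper tail of the reward needs no exponential bound. An overestimated beam matters only when it is selected, which happens at most once for each sample size $m$. A probability of order $1/m$ is therefore enough for logarithmic regret, and the variance provides it. Only the lower tail needs an exponential bound, and there one follows from $\ln(1+z)\ge z-z^2/2$. The ingredients are classical. Comparing indices with means up to a fixed slack, and summing a geometric series over sample sizes, come from the single-arm analysis in [7, Ch. 8]. The lower-tail bound is known from [8], [9] and is rederived below. Our contribution is to combine them with a second-moment treatment of the upper tail in the combinatorial setting.

Section III contains the whole proof. Section IV is not needed for it, and examines two premises of [1]. First, [1] asserts without proof that the angle ranges settle after a constant number of slots. We show that the adjustment costs $O(\ln T)$ slots in expectation if no received power equals the detection threshold. Second, the rule for the exploration constant in [1] is sufficient when the received powers are at most $M+1$, but not above that level. The theorem of [1] thus needs a correction when the noise is very strong.

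*Notations:* $\mathcal M=\{1,\dots,M\}$. For numbers $x_i$ and a set $\mathcal A\subseteq\mathcal M$, we write $x(\mathcal A)=\sum_{i\in\mathcal A}x_i$. The circular complex Gaussian law with variance $v$ is $\mathcal{CN}(0,v)$. We put $L=1+\ln T$, so that $\sum_{j=1}^T1/j\le L$.

## II. PRELIMINARY

We use the observation model of [1]. A base station with $M$ antennas serves $K$ users through the unit-norm discrete Fourier transform beams $\mathbf d_1,\dots,\mathbf d_M$. The channel $\mathbf h_k(t)$ of user $k$ in slot $t$ is zero-mean complex Gaussian, with a covariance matrix $\mathbf C_k$ of trace one. If beam $i$ is selected in slot $t$, training yields

$$\bar y_{k,i}(t)=\mathbf h_k^H(t)\mathbf d_i+\bar n_{k,i}(t)\sim\mathcal{CN}(0,v_{k,i}),\qquad v_{k,i}=p_{k,i}+\sigma^2,\tag{1}$$

where $p_{k,i}=\mathbf d_i^H\mathbf C_k\mathbf d_i\le1$ and $\sigma^2>0$ is the noise power. Channels and noises are independent across users and slots. Different beams may be correlated within a slot. Let $v_{\max}=\max_{k,i}v_{k,i}$.

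The reward of beam $i$ is $R_{i,t}=\sum_k|\bar y_{k,i}(t)|^2$. It is a sum of independent exponential variables, so for $\lambda\ge0$,

$$\mu_i:=\mathbb E R_{i,t}=\sum_kv_{k,i},\qquad \operatorname{Var}R_{i,t}=\sum_kv_{k,i}^2,\qquad \mathbb E e^{-\lambda R_{i,t}}=\prod_k\frac1{1+\lambda v_{k,i}}.\tag{2}$$

## III. REGRET OF THE CMAB BASED TSB SCHEME

### A. Problem Formulation

Each user has an angle range, which is a set of consecutive beams. A set of beams is *feasible* if it contains at most $\tau$ beams from each range, where $\tau\ge1$ is fixed by the training length. In slot $t$, the scheme uses the past observations to select a feasible set $\mathcal A_t$.

Let $\bar X_{i,m}$ be the average of the first $m$ rewards observed on beam $i$. Each selection is made before the rewards of its slot are drawn, so the successive rewards of a fixed beam are independent and identically distributed. If the beam is selected only finitely often, we extend the sequence by independent copies.

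If beam $i$ has been selected $m\ge1$ times before slot $t$, its index [1, eq. (13)] is

$$u_i(t)=\bar X_{i,m}+c(m,t),\qquad c(m,t)=\max\left\{\frac{b\ln t}{m},\sqrt{\frac{2s^2\ln t}{m}}\right\},\tag{3}$$

where

$$b=16(M+1)\bar c,\qquad s^2=K(M+1)\bar c^2.$$

A beam that has never been selected has index $\infty$, treated in sums as a sufficiently large constant. The exploration constant in [1] is any $\bar c$ with $\bar c^2\ge v_{\max}$.

### B. Angle Range Adjustment

The edge beams of each range are tested for power. An edge found empty is removed from the range, and an edge found occupied is fixed. Edges whose tests are undecided are called *candidates*. The scheme first maximizes the total index over feasible sets of candidates, and then completes this set optimally with the other beams.

Let $\bar N\le\infty$ be the number of slots in which candidates remain. In [1], $\bar N$ is taken to be a constant. For $t>\bar N$, the ranges are fixed and $\mathcal A_t$ maximizes $\sum_{i\in\mathcal A}u_i(t)$ over all feasible $\mathcal A$.

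The ranges only shrink, so they reach final values, and every $\mathcal A_t$ is feasible for the final ranges. Let $\mathcal A^*$ maximize $\mu(\mathcal A)$ among the sets feasible for these ranges. The expected regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\mu(\mathcal A^*)-\mu(\mathcal A_t)\big).\tag{4}$$

As in the proof in [1], losses caused by wrong edge decisions are not counted. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest of the finitely many positive values that the gap $\mu(\mathcal A^*)-\mu(\mathcal A)$ can take, over all possible final ranges and feasible $\mathcal A$.

### C. The Regret Bound

***Theorem 1:*** Suppose that

$$\sum_kv_{k,i}^2\le s^2\quad\text{for all }i\in\mathcal M,\tag{5}$$

which holds in particular if $\bar c^2\ge v_{\max}$ and $v_{\max}\le M+1$. Put $\epsilon=\Delta_{\min}/M$. Then, for all $T\ge1$,

$$\mathrm{Reg}(T)\le\Delta_{\max}\left[\mathbb E\min\{\bar N,T\}+M+M\left(\frac{2b}{\epsilon}+\frac{14s^2}{\epsilon^2}\right)L\right].\tag{6}$$

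Hence $\mathrm{Reg}(T)=O(\ln T)$ if $\bar N$ is bounded by a constant, or more generally if $\mathbb E\min\{\bar N,T\}=O(\ln T)$.

*Proof:* Call beam $i$ *high* in slot $t$ if $i\in\mathcal A_t$ and $u_i(t)\ge\mu_i+\epsilon$. Call it *low* if $u_i(t)\le\mu_i-\epsilon$. Suppose that $t>\bar N$ and no beam is high or low. Since the total index of $\mathcal A_t$ is at least that of $\mathcal A^*$,

$$\mu(\mathcal A^*)-\mu(\mathcal A_t)\le\sum_{i\in\mathcal A^*\setminus\mathcal A_t}\big(\mu_i-u_i(t)\big)+\sum_{i\in\mathcal A_t\setminus\mathcal A^*}\big(u_i(t)-\mu_i\big)<M\epsilon=\Delta_{\min},\tag{7}$$

so the slot has no regret. It remains to count the slots $t\le T$ in which a fixed beam $i$ is high or low.

*High slots.* The beam is selected at most once at each sample size $m$. For $m>\ell:=(2b/\epsilon+8s^2/\epsilon^2)\ln T$, we have $c(m,t)\le\epsilon/2$, so being high requires $\bar X_{i,m}\ge\mu_i+\epsilon/2$. By Chebyshev's inequality and (5), the expected number of high slots is at most

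$$1+\ell+\sum_{m=1}^T\frac{4s^2}{m\epsilon^2}\le1+\ell+\frac{4s^2}{\epsilon^2}L.\tag{8}$$

*Low slots.* By (2), (5) and $\ln(1+z)\ge z-z^2/2$ for $z\ge0$, we have $\mathbb Ee^{\lambda(\mu_i-R_{i,t})}\le e^{\lambda^2s^2/2}$ for $\lambda\ge0$. For $x>0$, Markov's inequality with $\lambda=x/s^2$ gives

$$P\{\bar X_{i,m}\le\mu_i-x\}\le e^{-mx^2/(2s^2)}.$$

Being low at sample size $m\ge1$ is this event with $x=\epsilon+c(m,t)$, and then $x^2\ge\epsilon^2+2s^2(\ln t)/m$. The expected number of low slots is therefore at most

$$\sum_{t=1}^T\frac1t\sum_{m=1}^\infty e^{-m\epsilon^2/(2s^2)}\le\frac{2s^2}{\epsilon^2}L.\tag{9}$$

Adding (8) and (9) over the $M$ beams, including the first $\min\{\bar N,T\}$ slots, and multiplying by $\Delta_{\max}$ gives (6). ∎

*Remark 1:* Apart from independence over time, the proof uses only the variance bound and the one-sided Laplace bound. For real Gaussian observations, it is unchanged once the left side of (5) is doubled. It also applies to arbitrary nonnegative rewards with $\mathbb ER_{i,t}^2\le s^2$ in place of (5), because $e^{-z}\le1-z+z^2/2$ for $z\ge0$, as in [9]. Such rewards need not have any positive exponential moment.

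*Remark 2:* One could instead read [1] as keeping decided edges among the candidates forever. Then $\mathcal A_t$ need not maximize the total index, which the proof in [1] also requires. However, (7) applies to each of the two maximizations separately, with $\Delta_{\min}$ taken as the least positive difference of two subset sums of the means. Under (5), both maximizations are therefore optimal for the true means in all but $O(\ln T)$ slots in expectation.

## IV. THE TWO PREMISES

### A. Duration of the Adjustment

After each slot, every selected candidate is tested as follows [1, eq. (11)]. Let $w$ be the average of the $m$ values $|\bar y_{k,i}|^2$ observed so far for the edge $i$ of user $k$. For a detection threshold $\zeta>\sigma$ and $m\ge2$, put

$$\gamma_m(w)=\frac{\int_\zeta^\infty f_w(q)^m\,dq}{\int_\sigma^\zeta f_w(q)^m\,dq},\qquad f_w(q)=\frac1q\,e^{-w/(2q^2)}.\tag{10}$$

The pair $(k,i)$ is decided, once and for all, when $\gamma_m(w)\ge\Gamma$ or $\gamma_m(w)\le1/\Gamma$, where $\Gamma>0$ is fixed.

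***Proposition 1:*** If $v_{k,i}\ne\zeta^2$ for all $k,i$, then $\mathbb E\min\{\bar N,T\}=O(\ln T)$.

*Proof:* Fix $(k,i)$, and put $v=v_{k,i}$ and $w_0=(v+\zeta^2)/2$. The function $f_{w_0}$ increases strictly up to $\sqrt{w_0}$ and decreases strictly afterwards. Since $L^m$ norms tend to the supremum norm,

$$\gamma_m(w_0)^{1/m}\to\frac{\sup_{q\ge\zeta}f_{w_0}(q)}{\sup_{\sigma\le q\le\zeta}f_{w_0}(q)}.$$

This limit is greater than one if $v>\zeta^2$, and less than one if $v<\zeta^2$. Moreover, $\gamma_m$ is increasing in $w$, because $f_{w'}(q)/f_w(q)$ is increasing in $q$ when $w'>w$. Hence there is an $m_0$ such that the test decides whenever $m\ge m_0$ and $|w-v|<|w_0-v|$. By Chebyshev's inequality, the expected number of sample sizes $m\le T$ that would leave it undecided is at most $m_0+v^2L/(w_0-v)^2$.

While candidates remain, at least one is selected in each slot, since the indices are positive and a single beam is feasible. That slot either decides a pair $(k,i)$, which happens at most once per pair, or leaves it undecided at a new sample size. Summing over the $KM$ pairs proves the claim. ∎

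### B. The Exploration Constant

Since $v_{\max}\le1+\sigma^2$, Theorem 1 covers every $\bar c$ allowed in [1] whenever $\sigma^2\le M$. For $M=128$, this permits noise up to 21 dB above the channel power. At any noise level, $\bar c\ge v_{\max}/\sqrt{M+1}$ is sufficient for (5).

The rule $\bar c^2\ge v_{\max}$ alone is not sufficient. The argument in [1] lets the fluctuations of $|\bar y_{k,i}|^2$ scale with $\sqrt{v_{k,i}}$, whereas they scale with $v_{k,i}$. The following example adapts the under-exploration construction of Salomon et al. [10, Sec. 2]. A similar threshold for Gaussian rewards appears in [11].

***Proposition 2:*** Let $M\ge2$, $K=\tau=1$, $v>M+1$ and $\bar c=\sqrt v$. There is an instance of (1) with $v_{\max}=v$, whose range is correct and fixed from the first slot, such that $\mathrm{Reg}(T)\ge T^\beta$ for some $\beta>0$ and all large $T$.

*Proof:* Put $\rho=(M+1)/v<1$, so that $s^2=\rho v^2$. For a small $x>0$, let the range be $\{1,2\}$, with

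$$p_{1,1}=\frac{1+vx^2}{2},\qquad p_{1,2}=\frac{1-vx^2}{2},\qquad\sigma^2=v-p_{1,1}.$$

Then $\mu_1=v$ and $\mu_2=v(1-x^2)$, so every slot without beam 1 costs at least $vx^2$. At most one of the two beams is observed in a slot, so their reward sequences may be taken independent.

Let $m=\lceil2\rho x^{-2}\ln T\rceil$. If $x$ is small enough that $bx\le2\rho v$, then $c(m,t)\le vx$ for all $t\le T$. Consider the events

$$\mathcal E_1=\{\bar X_{1,m}<v(1-x-2x^2)\},\qquad\mathcal E_2=\{\bar X_{2,j}\ge v(1-2x^2)\text{ for all }j\ge1\}.$$

On $\mathcal E_1\cap\mathcal E_2$, once beam 1 has $m$ observations, its index stays below that of beam 2 up to slot $T$. It is therefore selected at most $m$ times.

The probability of $\mathcal E_2$ is a positive constant, since a random walk with positive drift stays nonnegative with positive probability. Cramér's theorem [12] states that the average of $m$ independent exponential variables of mean $v$ is below $v(1-z)$, for fixed $0<z<1$, with probability $e^{-m(I(z)+o(1))}$, where $I(z)=-z-\ln(1-z)$. Thus

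$$P(\mathcal E_1)=T^{-\theta+o(1)},\qquad\theta=2\rho x^{-2}I(x+2x^2).$$

As $x\to0$, we have $\theta\to\rho<1$. Fixing $x$ so that $\theta<1$, we obtain

$$\mathrm{Reg}(T)\ge vx^2(T-m)P(\mathcal E_1)P(\mathcal E_2)=T^{1-\theta+o(1)}.\qquad∎$$

## V. CONCLUSION

In this paper, the logarithmic regret bound of the CMAB based TSB scheme has been reduced to one deterministic inequality and two harmonic sums, under the variance condition (5) and a range adjustment of bounded length. The bounded-length assumption can be dropped when no received power equals the detection threshold. The exploration rule of [1] implies (5) for received powers up to $M+1$, and can give polynomial regret above that level. We have not tried to match the sharper dependence on the gaps that is known for bounded rewards [5].
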